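\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\Box$}
\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Robust Strictly Positive\\[4pt]
Real Synthesis Theorem for Polynomial Segments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm

\noindent Abstract\quad Two monic real Hurwitz polynomials $a(s)$ and $b(s)$ of the same order have a common numerator $c(s)$ of that order, making $c(s)/a(s)$ and $c(s)/b(s)$ strictly positive real, exactly when the segment joining them is Hurwitz stable. We give a short direct proof of this known theorem for every order, including the sixth-order case of Yu and Wang. One homogeneous linear system, with more unknowns than equations, produces a numerator for which both real parts are squares times positive functions. A shift of the variable and the addition of $a(s)$ finish the construction.

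\noindent Keywords\quad Strict Positive Realness, Polynomial Segments, Robust Synthesis, Rational Interpolation

\vskip 0.6cm

Stability arguments in adaptive control, identification and absolute stability often require a transfer function to be strictly positive real (SPR). When the denominator is uncertain, one numerator has to serve a whole family \cite{DB87,ADK90}. Rational multipliers for convex families were characterized in \cite{ADK90}, and for ellipsoidal families rational multipliers of bounded order were obtained by polynomial factorization in \cite{BTV01}. Here the numerator must be a polynomial of the same order as the denominators:

{\it For which monic Hurwitz polynomials $a(s)$ and $b(s)$ of order $n$ can a single polynomial $c(s)$ of order $n$ make both $c(s)/a(s)$ and $c(s)/b(s)$ SPR?}

The answer is that the segment from $a$ to $b$ has to be stable, and that nothing more is needed. This is the main theorem of Yu and Wang \cite{YW02} for $n=6$, and of Wang \cite{Wan02} and Yu, Wang and Ackermann \cite{YWA04} for general $n$. Their method studies ellipses in coefficient space and hyperplanes tangent to several of them at once. Recently Xiong et al.\ \cite{XXJ26} gave another proof for all $n$, and reported a formal verification of the result. They argue by contradiction at the first subsegment where synthesis fails. Convex separation and Carath\'eodory's theorem give a supporting numerator with finitely many contacts. Two bounds on the common factor of its even and odd parts are then shown to conflict, in each of four cases.

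This paper proves the theorem for all $n$ by writing a numerator down. The starting point is that, on the imaginary axis, $j(q^2a-p^2b)$ would have nonnegative real part after division by $a$ or by $b$, for any real $p$ and $q$, were it not for one real factor $\Delta$ that changes sign. A dimension count gives polynomials $p$ and $q$ for which $\Delta$ can be divided out, and the same division brings the order down to at most $n-1$. No separation theorem, critical subsegment or division into parity cases is needed. Beyond linear algebra and calculus, we use only continuity of roots and the minimum principle for harmonic functions. The sources of the standard ingredients are given in Remark 3.

Throughout, $j=\sqrt{-1}$, $\partial(p)$ is the order (degree) of a polynomial $p$, and $H^n$ is the set of real polynomials of order $n$ with all roots in $\re s<0$. For two polynomials $a,b$ we write $a_\lambda=(1-\lambda)a+\lambda b$.

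{\bf Definition 1} \cite{YW02}\ \ For real polynomials $c$ and $a$, the function $c(s)/a(s)$ is SPR if $\partial(c)=\partial(a)=n$, $a\in H^n$, and $\re[c(j\omega)/a(j\omega)]>0$ for all $\omega\in\R$.

The case $n=6$ of the next statement is Theorem 1 of \cite{YW02}.

{\bf Theorem 1}\ \ Let $n\ge1$, and let $a,b\in H^n$ be monic. There is a real polynomial $c$ for which $c/a$ and $c/b$ are both SPR if and only if
\begin{equation}\label{seg}
a_\lambda\in H^n\quad\text{for all }\lambda\in[0,1].
\end{equation}
In that case $c$ can be taken monic.

Necessity is the usual zero exclusion argument. If $c$ exists, then $\re[c(j\omega)\overline{a_\lambda(j\omega)}]$ is positive for $\lambda=0$ and $\lambda=1$, hence for all $\lambda\in[0,1]$. So no $a_\lambda$ has a root on the imaginary axis. The $a_\lambda$ are monic of order $n$, so their roots move continuously with $\lambda$. They start in $\re s<0$ and therefore stay there.

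For sufficiency, take $c=a$ if $a=b$. {\it In the four lemmas below, $a$ and $b$ are any two distinct monic real polynomials of order $n$ satisfying \eqref{seg}.} For real $\omega$ put
$$
A(\omega)=a(j\omega),\qquad B(\omega)=b(j\omega),\qquad
D(\omega)=\im\bigl[\,\overline{A(\omega)}B(\omega)\bigr].
$$
Since $2jD(\omega)=a(-j\omega)b(j\omega)-a(j\omega)b(-j\omega)$, the real polynomial $D$ is odd. It is not zero: otherwise $a(-s)b(s)=a(s)b(-s)$, and comparing roots in $\re s<0$ would give $a=b$. Thus $D$ has odd order. Collecting its nonreal roots in conjugate pairs, we write
\begin{equation}\label{fac}
D=\Delta E,\qquad \partial(\Delta)=2k+1,
\end{equation}
where $\Delta$ and $E$ are real polynomials, all roots of $\Delta$ are real, and $E>0$ on $\R$.

{\bf Lemma 1}\ \ There are real polynomials $p(\omega)$ and $q(\omega)$ of order at most $k$, not both zero, such that $\Delta$ divides $q^2A-p^2B$.

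{\bf Proof}\ \ For a smooth function $\varphi:\R\to\mathbb{C}$, write $\varphi\equiv0$ if
$$
\varphi(x)=\varphi'(x)=\dots=\varphi^{(m-1)}(x)=0
$$
at each root $x$ of $\Delta$, where $m$ is the multiplicity of $x$. These are $2k+1$ linear conditions. They are preserved under multiplication by a smooth function, and a polynomial satisfies them exactly when $\Delta$ divides it.

The ratio $B/A$ takes no value in $(-\infty,0]$, because $B(\omega)=-tA(\omega)$ with $t\ge0$ would give $a_\lambda(j\omega)=0$ for $\lambda=1/(1+t)$. So its principal square root is smooth on $\R$:
$$
\sqrt{B/A}=u+jv,\qquad u,v\text{ real},\quad u>0.
$$
From $2uv=\im(B/A)=\Delta E/|A|^2$ we get $v\equiv0$.

Now require
\begin{equation}\label{lin}
q-up\equiv0 .
\end{equation}
This is a system of $2k+1$ real homogeneous linear equations in the $2k+2$ coefficients of $p$ and $q$, so it has a nonzero real solution. For this solution $q-(u+jv)p\equiv0$, and hence
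$$
q^2A-p^2B=A\,\bigl(q+(u+jv)p\bigr)\bigl(q-(u+jv)p\bigr)\equiv0 .
$$
The left side is a polynomial, so $\Delta$ divides it.\eop

{\bf Lemma 2}\ \ There is a real polynomial $h\ne0$ with $\partial(h)\le n-1$ such that
$$
\re\frac{h(j\omega)}{a(j\omega)}\ge0,\qquad
\re\frac{h(j\omega)}{b(j\omega)}\ge0\qquad\text{for all }\omega\in\R .
$$

{\bf Proof}\ \ With $p$ and $q$ from Lemma 1,
\begin{equation}\label{num}
C=\frac{j\,(q^2A-p^2B)}{\Delta}
\end{equation}
is a complex polynomial in $\omega$ of order at most $2k+n-(2k+1)=n-1$. On $\R$ the terms $jq^2|A|^2$ and $jp^2|B|^2$ are purely imaginary, while $\re[-jB\overline A\,]=\re[jA\overline B\,]=D=\Delta E$. Therefore
\begin{equation}\label{sq}
\re[C\overline A\,]=p^2E,\qquad \re[C\overline B\,]=q^2E .
\end{equation}

It remains to make the coefficients real. Let $h(s)$ be obtained from $C(-js)$ by taking the real part of each coefficient, so that $2h(j\omega)=C(\omega)+\overline{C(-\omega)}$. Since $A(-\omega)=\overline{A(\omega)}$ and $B(-\omega)=\overline{B(\omega)}$, \eqref{sq} gives
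\begin{align*}
2\re\bigl[h(j\omega)\overline{A(\omega)}\,\bigr]&=(p^2E)(\omega)+(p^2E)(-\omega),\\
2\re\bigl[h(j\omega)\overline{B(\omega)}\,\bigr]&=(q^2E)(\omega)+(q^2E)(-\omega).
\end{align*}
Both right sides are nonnegative, which proves the inequalities. At least one of them is not identically zero, so $h\neq0$.\eop

{\bf Lemma 3}\ \ There is a real polynomial $g$ with $\partial(g)\le n-1$ such that
$$
\re\frac{g(j\omega)}{a(j\omega)}>0,\qquad
\re\frac{g(j\omega)}{b(j\omega)}>0\qquad\text{for all }\omega\in\R .
$$

{\bf Proof}\ \ The roots of the monic polynomials $a_\lambda$, $\lambda\in[0,1]$, form a compact subset of $\re s<0$. So they lie in $\re s<-\varepsilon$ for some $\varepsilon>0$. Then $a(s-\varepsilon)$ and $b(s-\varepsilon)$ are again distinct monic real polynomials satisfying \eqref{seg}. Let $h$ be given by Lemma 2 for this shifted pair.

The function $f(s)=h(s)/a(s-\varepsilon)$ is analytic in $\re s\ge0$, tends to $0$ at infinity, and has $\re f\ge0$ on the imaginary axis. It is not constant, since $h\ne0$. By the minimum principle for harmonic functions, $\re f>0$ throughout $\re s>0$. The same holds for $h(s)/b(s-\varepsilon)$. Evaluating at $s=\varepsilon+j\omega$ shows that $g(s)=h(s+\varepsilon)$ has the required properties.\eop

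{\bf Lemma 4}\ \ Let $g$ be as in Lemma 3. For all sufficiently large $K>0$, the polynomial $c=a+Kg$ is monic of order $n$, and $c/a$ and $c/b$ are both SPR.

{\bf Proof}\ \ The first assertion holds because $\partial(g)<n$. At $s=j\omega$ we have
$$
\re\frac ca=1+K\re\frac ga>0,\qquad
\re\frac cb=\re\frac ab+K\re\frac gb .
$$
Since $a/b\to1$ at infinity, there is $\omega_0>0$ such that $\re(a/b)>0$ for $|\omega|>\omega_0$. There $\re(c/b)>0$ for every $K>0$. On $[-\omega_0,\omega_0]$, $\re(a/b)$ is bounded and $\re(g/b)$ has a positive minimum, so $\re(c/b)>0$ once $K$ is large.\eop

Lemma 4 gives sufficiency, and Theorem 1 is proved.

{\bf Remark 1}\ \ The proof is a design procedure. Choose $\varepsilon>0$ below the distance from the roots of the segment to the imaginary axis. For the shifted pair, find the real roots of $D$, solve \eqref{lin}, and form $h$ from \eqref{num}. Then $c(s)=a(s)+Kh(s+\varepsilon)$ with $K$ large. Since $\partial(D)\le2n-1$, the system \eqref{lin} has at most $2n-1$ equations, that is, at most eleven when $n=6$. As in the proof of necessity, the same $c$ serves every $a_\lambda$.

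{\bf Remark 2}\ \ A small example illustrates Lemmas 1 and 2. Let $a=s^2+s+1$ and $b=s^2+3s+2$. Then $D=\Delta=\omega(1-2\omega^2)$, $E=1$ and $k=1$. We have $u(0)=\sqrt2$ and $u(\pm1/\sqrt2)=\sqrt3$, so $p=\omega$, $q=\sqrt3\,\omega$ solves \eqref{lin}. Since $3A-B=1-2\omega^2$, formula \eqref{num} gives $C=j\omega$, and $h(s)=s$. The two expressions in \eqref{sq} are $\omega^2$ and $3\omega^2$. They vanish at $\omega=0$, and it is zeros of this kind that the shift in Lemma 3 removes.

{\bf Remark 3}\ \ Theorem 1 belongs to \cite{YW02,Wan02,YWA04}. Our contribution is the construction \eqref{lin}--\eqref{sq}, which replaces the geometric part of those papers and the contact analysis of \cite{XXJ26}. The other ideas are known. System \eqref{lin} is the classical linearized form of rational (Cauchy, or multipoint Pad\'e) interpolation \cite{BG96}. Using it to make $q^2A-p^2B$ divisible imitates Thue's lemma in number theory. The square root halves the phase difference between $a$ and $b$, in the spirit of the phase construction in \cite{ADK90}. The shift in Lemma 3 is the standard link between positive real and SPR functions \cite{IT87}, and the extension of positivity from the axis to the half-plane is also used in \cite{XXJ26}. Finding a numerator of lower order first and then raising its order, as in Lemma 4, follows \cite{WY00} and \cite[Lemma 6]{YW02}.

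\end{document}
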